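# Hölder stability at almost every value under metric regularity relative to a cone in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Metric regularity relative to a cone controls the solutions of $y\in F(x)$ when the right-hand side moves in directions close to the cone. We ask what it implies for the other directions. If $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is metrically regular relative to a nonzero cone at a point of its graph, then at almost every nearby value the nearby solutions satisfy a Hölder estimate of order $1/(n+1)$ in all directions. No smoothness, convexity or definability is required. The order improves to $1/(n-m+1)$ for single-valued Lipschitz mappings, and to any order below $1/n$ for pseudo-Lipschitz multifunctions. The first order is optimal, and so is the second when $n>m$. In the third case the order $1/n$ can fail when $n\ge2$.

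**Keywords** Metric regularity relative to a cone · Directional metric regularity · Hölder error bound · Sard theorem · Hausdorff measure

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 28A78

## 1 Introduction and preliminaries

Constraint systems and many other models of variational analysis take the form
$$y\in F(x),\tag{1.1}$$
where $F:X\rightrightarrows Y$ is a multifunction. Metric regularity guarantees that the solutions of (1.1) respond in a Lipschitz way to every small change of $y$. Its directional variants guarantee this for some changes only. This paper concerns the changes that they leave out.

### Notation

Throughout, $X$ is a metric space, $Y$ is a normed space, and $\mathbb R^n$ carries the Euclidean norm. We write $\operatorname{gph}F$ for the graph of $F$, $F^{-1}(y)$ for the solution set of (1.1), and $\mathbb B(x,r)$ for an open ball. The distance to the empty set is $+\infty$.

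The Hausdorff measure of dimension $\beta$ is $\mathcal H^\beta$. The Hausdorff content $\mathcal H^\beta_\infty(E)$ is the infimum of $\sum_i(\operatorname{diam}E_i)^\beta$ over countable covers of $E$. The two have the same null sets. For a cone $C\subset Y$ and $\delta>0$, put
$$C(\delta):=\{w\in Y:\ d(w,C)\le\delta\|w\|\}.$$

**Definition 1.1** (Ngai, Tron and Théra [21]) The multifunction $F$ is *metrically regular relative to $C$* at $(\bar x,\bar y)\in\operatorname{gph}F$ if there are $\tau,\delta,\varepsilon>0$ such that
$$d(x,F^{-1}(y))\le\tau\, d(y,F(x))\tag{1.2}$$
for all $(x,y)\in\mathbb B(\bar x,\varepsilon)\times\mathbb B(\bar y,\varepsilon)$ with $y\in F(x)+C(\delta)$ and $d(y,F(x))<\varepsilon$.

In [21], $F^{-1}(y)$ is intersected with the closure of $\{x:y\in F(x)+C(\delta)\}$. This has no effect, because $0\in C(\delta)$.

When $C$ is a ray, this is the directional metric regularity of Arutyunov, Avakov and Izmailov [1, 2]. It is an instance of Ioffe's relative regularity [16]. Slope criteria, coderivative conditions and perturbation theorems are given in [19, 21]. A directional Hölder version is studied in [20], and other directional notions in [10, 12, 13]. The estimates in these works concern the prescribed directions.

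*Does regularity relative to a cone imply any estimate in the remaining directions?* At an individual value it need not, as $F(x)=|x|$ shows at $y=0$. We prove that at almost every value it does. Let $X=\mathbb R^n$, $Y=\mathbb R^m$, and let $F$ be metrically regular at $(\bar x,\bar y)$ relative to a cone containing a nonzero vector. Then there is a neighborhood $U$ of $\bar x$ such that almost every $y$ near $\bar y$ has a constant $\lambda_y$ with
$$d(x,F^{-1}(z))\le\lambda_y\max\{d(y,F(x)),\|z-y\|\}^{\alpha}\tag{1.3}$$
whenever $x\in U$ and the maximum is small enough. The choice $z=y$ gives a Hölder error bound. The choice $x\in F^{-1}(y)$ shows that every solution in $U$ survives every small perturbation of $y$. The exponents are as follows.

| Class of $F$ | Exponent $\alpha$ | Sharpness |
|---|---|---|
| arbitrary multifunction | $1/(n+1)$ | optimal, even for closed graphs |
| pseudo-Lipschitz multifunction | any $\alpha<1/n$ | $1/n$ can fail if $n\ge2$ |
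| single-valued Lipschitz mapping | $1/(n-m+1)$ | optimal if $n>m$ |

Without the cone hypothesis, even a Lipschitz mapping $\mathbb R^3\to\mathbb R^2$ can violate (1.3), for all $\alpha>0$, on a set of values of positive measure (Remark 5.2).

The closest earlier results are of three kinds.

- Theorems of Sard type give regularity at almost every value, but need high smoothness or additional structure, such as a stratifiable graph [15] or a representation by smooth selections [4].
- The quantitative implicit function theorem of Azzam and Schul [3] applies to Lipschitz mappings, but describes the fibers only on a large piece of the domain.
- Cone-monotone functions are differentiable almost everywhere [7, 8]. This is the type of result available for $y\mapsto d(x,F^{-1}(y))$ with $x$ fixed. Estimate (1.3) is uniform in $x$, and the uniformity is what forces the Hölder exponents.

We borrow several ideas. Enclosing a small ball between two points of a line comes from [7, 8]. Lemma 2.3 is a classical form of quantitative differentiation (see Dorronsoro [11]), and our use of it resembles the local symmetry condition of David and Semmes [9]. Affine approximation was combined with covering properties in [5]. The last two constructions of Section 5 adapt those of Whitney [22] and Kaufman [17].

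Section 2 collects the tools. Section 3 proves the main theorem, which yields the first and third rows of the table and bounds the set of values with a large Hölder constant. Section 4 treats arbitrary normed ranges and pseudo-Lipschitz multifunctions. Section 5 proves sharpness.

## 2 Basic definitions, notations and tools

Given $(\bar x,\bar y)\in\operatorname{gph}F$ and $\rho>0$, put $U:=\mathbb B(\bar x,\rho)$ and $W:=\mathbb B(\bar y,\rho)$.

**Definition 2.1** For $y\in W$, $s>0$ and $\alpha\in(0,1]$, set
$$\omega(y,s):=\sup\{d(x,F^{-1}(z')):\ x\in U,\ z,z'\in\mathbb B(y,s),\ z\in F(x)\},$$
with $\sup\emptyset=0$, and
$$\kappa_\alpha(y):=\sup_{0<s\le\rho}s^{-\alpha}\min\{\omega(y,s),\rho\}.$$

If $\kappa_\alpha(y)<\infty$, then (1.3) holds with $\lambda_y=\kappa_\alpha(y)$ whenever $x\in U$ and both the maximum and the right-hand side of (1.3) are less than $\rho$. Since the balls are open, $\omega(\cdot,s)$ and $\kappa_\alpha$ are lower semicontinuous. In particular, $\{\kappa_\alpha=\infty\}$ is a Borel set.

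For $r>0$ and $0<s\le\rho$, call $(x,y)\in U\times W$ an *$(r,s)$-defect* if there are
$$z\in F(x)\cap\mathbb B(y,s),\qquad z'\in\mathbb B(y,s)\qquad\text{with}\qquad d(x,F^{-1}(z'))>r.$$
The points attached in this way to a defect $(x_i,y_i)$ are written $z_i,z_i'$. The values $y$ that occur in such defects form the set
$$E(r,s):=\{y\in W:\ \omega(y,s)>r\}.$$

Until the end of Section 4, $F$ is metrically regular relative to $C$ at $(\bar x,\bar y)$, and $v\in C$ is a unit vector. Multiplying the metric of $X$ by a constant changes only the constants and neighborhoods in our results, and replaces the function $\psi$ of Theorem 4.2 by a dilate. In the proofs we may therefore assume
$$\tau=1,\qquad\rho\le\varepsilon/6,\qquad\text{and we put}\qquad\theta:=\tfrac12\min\{\delta,1\}.$$

**Lemma 2.1** *Let $x\in\mathbb B(\bar x,3\rho)$, $z,z'\in\mathbb B(\bar y,3\rho)$ and $t>0$. If $z\in F(x)$ and $\|z'-z-tv\|\le\theta t$, then*
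$$d(x,F^{-1}(z'))\le d(z',F(x))<2t.$$

*Proof.* We have $t/2\le\|z'-z\|\le3t/2$, so $d(z'-z,C)\le\theta t\le\delta\|z'-z\|$. Hence $z'\in F(x)+C(\delta)$. Since also $\|z'-z\|<6\rho\le\varepsilon$, inequality (1.2) applies. □

**Lemma 2.2** *Let $(x_1,y_1)$ and $(x_2,y_2)$ be $(r,s)$-defects with $y_2-y_1=tv+w$ and $\|w\|+2s\le\theta t$. Then $r<d(x_1,x_2)+2t$.*

*Proof.* Since $\|z_2'-z_1-tv\|\le\|w\|+2s$, Lemma 2.1 gives $d(x_1,F^{-1}(z_2'))<2t$. On the other hand, $d(x_2,F^{-1}(z_2'))>r$. □

Write $\Delta_hg(a):=g(a+h)+g(a-h)-2g(a)$. We include the short proof of the following classical fact.

**Lemma 2.3** *Let $g$ be a compactly supported Lipschitz mapping from $\mathbb R^D$ to a Euclidean space, and let $\eta>0$. Put*
$$G_r:=\{a\in\mathbb R^D:\ \|\Delta_hg(a)\|\ge\eta r\ \text{for some } h \text{ with }\|h\|\le r\},$$
*and let $N(r)$ be the largest cardinality of an $r$-separated subset of $G_r$. Then*
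$$\sum_{j\ge0}N(r_j)\,r_j^D<\infty,\qquad\text{where } r_j:=2^{-j}\rho.$$

*Proof.* By Plancherel's theorem, the integral
$$I:=\iint\|\Delta_hg(a)\|^2\,\|h\|^{-D-2}\,da\,dh$$
is a constant multiple of
$$\int\|\hat g(\xi)\|^2\int(1-\cos\langle h,\xi\rangle)^2\,\|h\|^{-D-2}\,dh\,d\xi.$$
The inner integral is a finite multiple of $\|\xi\|^2$. Since $\nabla g\in L^2$, we get $I<\infty$.

Let $L\ge\eta$ be a Lipschitz constant of $g$, and put $\sigma:=\eta/(12L)$. Take $a\in G_r$ with a corresponding $h$. For $a'\in\mathbb B(a,\sigma r)$ and $h'\in\mathbb B(h,\sigma r)$,
$$\|\Delta_{h'}g(a')\|\ge\eta r-6L\sigma r=\eta r/2.$$
As $\|\Delta_{h'}g(a')\|\le2L\|h'\|$, all these $h'$ satisfy $\sigma r\le\|h'\|\le2r$. The balls $\mathbb B(a,\sigma r)$ are disjoint when $a$ runs over an $r$-separated set. So the part of $I$ over the annulus $\sigma r\le\|h\|\le2r$ is at least $cN(r)r^D$, with $c>0$ independent of $r$. The annuli for $r=r_j$ have bounded overlap, and the result follows. □

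## 3 Hölder estimates at almost every value

The exponent in the main theorem depends on the number of coordinates needed to describe the graph. Neither completeness of $X$ nor closedness of the graph is assumed.

**Theorem 3.1** *Let $X$ be a metric space, and let $F:X\rightrightarrows\mathbb R^m$ be metrically regular at $(\bar x,\bar y)$ relative to a cone containing a nonzero vector. Suppose that a neighborhood of $(\bar x,\bar y)$ in $\operatorname{gph}F$ is bi-Lipschitz homeomorphic to a subset of $\mathbb R^D$, where $D\ge m$. Put*
$$q:=D-m+1.$$
*Then, for every sufficiently small $\rho>0$ and every $\gamma\in(0,1]$, there is $c>0$ such that*
$$\mathcal H^{m-1+\gamma}_\infty\big(\{y\in W:\ \kappa_{\gamma/q}(y)>\lambda\}\big)\le c\,\lambda^{-q}\qquad\text{for all }\lambda>0.\tag{3.1}$$
*In particular, (1.3) holds with $\alpha=\gamma/q$ for $\mathcal H^{m-1+\gamma}$-almost every $y\in W$, and with $\alpha=1/q$ for Lebesgue almost every $y\in W$.*

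*Proof.* Give $\Gamma:=\operatorname{gph}F\cap(\mathbb B(\bar x,3\rho)\times\mathbb B(\bar y,3\rho))$ the maximum metric. For small $\rho$ there are a bounded set $A\subset\mathbb R^D$, a number $\Lambda\ge1$ and a bijection $\phi:A\to\Gamma$ such that $\phi$ and $\phi^{-1}$ are $\Lambda$-Lipschitz. By Kirszbraun's theorem, the second component of $\phi$ extends to a $\Lambda$-Lipschitz mapping $\zeta:\mathbb R^D\to\mathbb R^m$. Using a cutoff function, choose a compactly supported Lipschitz mapping $g$ such that
$$g(a)=\big(\zeta(a),\ \Lambda\, d(a,A)\big)\qquad\text{for }a\in2A-A.$$
Put
$$M:=2\Lambda^2+3,\qquad\eta:=\frac{\theta}{4M}\le\frac1{40},$$
and let $G_r$ and $N(r)$ be as in Lemma 2.3. Below, $c$ denotes constants independent of $r$, $s$, $j$ and $\lambda$. In the first two steps we fix $0<r\le\rho$ and $0<s\le\eta r$.

*Step 1. If $(x,y)$ is an $(r,s)$-defect with attached points $z,z'$, then $a:=\phi^{-1}(x,z)$ belongs to $G_r$.*

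The idea is to take a step along the cone and reflect it through $(x,z)$. If the graph is almost symmetric, the reflected point is close to a point of the graph from which $z'$ can be reached along the cone.

Put $t:=r/M$, so that $\eta r=\theta t/4$. By Lemma 2.1 there is $x^+\in F^{-1}(z+tv)$ with $d(x,x^+)<2t$. The point $(x^+,z+tv)$ lies in $\Gamma$. It therefore equals $\phi(a+h)$ for some $h$ with $\|h\|\le2\Lambda t\le r$. Since $a$ and $a\pm h$ belong to $2A-A$,
$$\Delta_hg(a)=\big(\zeta(a-h)-(z-tv),\ \Lambda\, d(a-h,A)\big).$$

Suppose that $a\notin G_r$. Then both components have norm less than $\theta t/4$. Choose $a^-\in A$ with $\Lambda\|a^--(a-h)\|<\theta t/4$, and put $(x^-,z^-):=\phi(a^-)$. We obtain
$$\|z^--(z-tv)\|<\theta t/2,\qquad d(x^-,x)\le\Lambda\|a^--a\|\le(2\Lambda^2+1)t.$$
Since $\|z'-z\|<2s\le\theta t/2$, it follows that $\|z'-z^--tv\|\le\theta t$. Lemma 2.1 gives $d(x^-,F^{-1}(z'))<2t$. Hence $d(x,F^{-1}(z'))<Mt=r$, which contradicts the definition of a defect.

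*Step 2. The set $E(r,s)$ is covered by at most $cN(r)(r/s)^{m-1}$ sets of diameter at most $4s/\theta$.*

The set $G_r$ is covered by $N(r)$ balls of radius $r$. So $G_r\cap A$ can be divided into at most $cN(r)$ pieces whose images under $\phi$ have diameter at most $r/8$. Choose a defect for each $y\in E(r,s)$, and use Step 1 to assign $y$ to a piece.

Let $y_1,y_2$ be assigned to the same piece. Then
$$d(x_1,x_2)\le r/8,\qquad\|y_2-y_1\|\le r/8+2s<r/4.$$
After exchanging the indices if necessary, write $y_2-y_1=tv+w$ with $w\perp v$ and $0\le t<r/4$. Since $d(x_1,x_2)+2t<r$, Lemma 2.2 forces
$$\theta t<\|w\|+2s.\tag{3.2}$$

Project the values assigned to this piece orthogonally onto $v^\perp$. The projection has diameter at most $r$, so it splits into at most $c(r/s)^{m-1}$ sets of diameter at most $s$. By (3.2), the values lying over any one of these sets form a set of diameter at most $s+3s/\theta\le4s/\theta$.

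*Step 3. Summation over the scales.*

Put $\alpha:=\gamma/q$, $r_j:=2^{-j}\rho$ and $s_j:=(2r_j/\lambda)^{1/\alpha}$. As $W$ is bounded, it suffices to prove (3.1) for large $\lambda$. Since $\alpha\le1$, we may then assume that $s_j\le\eta r_j$ for all $j\ge1$.

If $\kappa_\alpha(y)>\lambda$, there is $s>0$ with $\lambda s^\alpha<\min\{\omega(y,s),\rho\}$. Choose $j\ge1$ with $r_j\le\lambda s^\alpha<2r_j$. Then $s<s_j$ and $\omega(y,s)>r_j$, so $y\in E(r_j,s_j)$. By Step 2, the left-hand side of (3.1) is at most
$$c\sum_jN(r_j)\Big(\frac{r_j}{s_j}\Big)^{m-1}s_j^{m-1+\gamma}
=c\sum_jN(r_j)\,r_j^{m-1}\Big(\frac{2r_j}{\lambda}\Big)^q
=\frac{2^qc}{\lambda^{q}}\sum_jN(r_j)\,r_j^D.$$
The last sum is finite by Lemma 2.3. □

**Corollary 3.1** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be metrically regular at $(\bar x,\bar y)$ relative to a cone containing a nonzero vector. The conclusions of Theorem 3.1 hold with*

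*(i) $q=n+1$, without further assumptions;*

*(ii) $q=n-m+1$, if $F$ is single-valued and Lipschitz near $\bar x$;*

*(iii) $q=n-m_0+1$, if $F(x)=f(x)-K$, where $f$ is Lipschitz near $\bar x$ and $K$ is a subset of an affine subspace of codimension $m_0$.*

*Proof.* In (i), take $D=n+m$. In (iii), the mapping $(x,k)\mapsto(x,f(x)-k)$, $k\in K$, is a bi-Lipschitz parametrization of the graph for $x$ near $\bar x$. So we may take $D=n+m-m_0$. Here $D\ge m$, because by Lemma 2.1 a Lipschitz image of a subset of $\mathbb R^D$ has interior points in $\mathbb R^m$. Statement (ii) is the case $K=\{0\}$. □

Thus a Lipschitz system in $n$ unknowns with $m_0$ equations and finitely many inequalities, if regular relative to a nonzero cone, has a local error bound of order $1/(n-m_0+1)$ for almost every nearby right-hand side.

## 4 Normed ranges and pseudo-Lipschitz multifunctions

The exponent in Corollary 3.1(i) does not depend on $m$. In fact it is valid for any normed range, and on every line parallel to a direction of the cone.

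**Theorem 4.1** *Let $Y$ be a normed space, let $F:\mathbb R^n\rightrightarrows Y$ be metrically regular relative to $C$ at $(\bar x,\bar y)$, and let $v\in C$ be a unit vector. For every sufficiently small $\rho>0$ and every $\gamma\in(0,1]$, there is $c>0$ such that*
$$\mathcal H^\gamma_\infty\big(\{y\in W\cap\ell:\ \kappa_{\gamma/(n+1)}(y)>\lambda\}\big)\le c\,\lambda^{-(n+1)}$$
*for all $\lambda>0$ and all lines $\ell$ parallel to $v$.*

*Proof.* For $x\in\mathbb B(\bar x,2\rho)$ and $z\in\mathbb B(\bar y,3\rho)$, put $u(x,z):=\min\{d(x,F^{-1}(z)),\rho\}$. Then
$$u(x,z')\le u(x,z)+2t\qquad\text{if }t>0\text{ and }\|z'-z-tv\|\le\theta t.\tag{4.1}$$
This is clear if $u(x,z)=\rho$. Otherwise it follows from Lemma 2.1, applied at the points of $F^{-1}(z)\cap\mathbb B(x,\rho)$.

Let $\ell=y_0+\mathbb Rv$. The set of $t$ with $y_0+tv\in\mathbb B(\bar y,3\rho)$ is an interval of length at most $6\rho$. On it, define
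$$\Phi(t):=\int_{\mathbb B(\bar x,2\rho)}\big(2t-u(x,y_0+tv)\big)\,dx.$$
By (4.1), $\Phi$ is nondecreasing. Its total increase is bounded independently of $\ell$.

Let $(x,y)$ be an $(r,s)$-defect with $y=y_0+tv$, $r<\rho$ and $\sigma:=s/\theta\le\rho$. We have $u(x,z)=0$ and $u(x,z')>r$, so (4.1) gives
$$u(x,y+\sigma v)\le2\sigma,\qquad u(x,y-\sigma v)\ge r-2\sigma.$$
The function $4\sigma+u(\cdot,y-\sigma v)-u(\cdot,y+\sigma v)$ is therefore at least $r$ at $x$. It is $2$-Lipschitz, hence at least $r/2$ on $\mathbb B(x,r/4)$. By (4.1) it is nonnegative on all of $\mathbb B(\bar x,2\rho)$. Integration yields
$$r^{n+1}\le c\,\big(\Phi(t+\sigma)-\Phi(t-\sigma)\big).\tag{4.2}$$

Put $\alpha:=\gamma/(n+1)$. It suffices to consider $\lambda\ge\rho(\theta\rho)^{-\alpha}$. If $y=y_0+tv$ and $\kappa_\alpha(y)>\lambda$, choose $s$ with $r:=\lambda s^\alpha<\min\{\omega(y,s),\rho\}$. Then $s<\theta\rho$, and (4.2) gives
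$$\sigma^\gamma\le c\,\lambda^{-(n+1)}\big(\Phi(t+\sigma)-\Phi(t-\sigma)\big).$$
By the $5r$-covering lemma, we can select countably many disjoint intervals $[t-\sigma,t+\sigma]$ whose fivefold enlargements cover all such $t$. Summing over these intervals proves the theorem. □

For a separable Banach space $Y$, the case $\gamma=1$ shows that the Borel set $\{y\in W:\kappa_{1/(n+1)}(y)=\infty\}$ is Haar null.

Recall that $F$ is *pseudo-Lipschitz* around $(\bar x,\bar y)$ if there is $L>0$ with the following property: for $x_1,x_2$ near $\bar x$, every point of $F(x_1)$ near $\bar y$ lies within $L\|x_1-x_2\|$ of a point of $F(x_2)$.

So far we have used only the bound $2t$ of Lemma 2.1. The next proof also uses its sharper bound $d(z',F(x))$, which is particular to Definition 1.1.

**Theorem 4.2** *In the setting of Theorem 4.1, suppose that $F$ is pseudo-Lipschitz around $(\bar x,\bar y)$ and that $\rho$ is sufficiently small. Let $\gamma\in(0,1]$, and let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing with*
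$$\int_0^1\frac{\psi(r)^\gamma}{r^{n+1}}\,dr<\infty.\tag{4.3}$$
*Then, on every line $\ell$ parallel to $v$, $\mathcal H^\gamma$-almost every $y\in W\cap\ell$ satisfies*
$$\omega(y,\psi(r))\le r\qquad\text{for all sufficiently small }r>0.\tag{4.4}$$
*In particular, if $0<\alpha<\gamma/n$, then $\kappa_\alpha$ is finite $\mathcal H^\gamma$-almost everywhere on $W\cap\ell$.*

*Proof.* Let $0<s\le\rho$ and $2s\le r$. Consider two $(r,s)$-defects with $y_2-y_1=tv$ and $t\ge4s/\theta$. Note that $t<2\rho$. We claim that
$$L\|x_1-x_2\|>\theta t/2.\tag{4.5}$$
Otherwise there is $\hat z\in F(x_2)$ with $\|\hat z-z_1\|\le\theta t/2$. Then $\hat z\in\mathbb B(\bar y,3\rho)$ and $\|z_2'-\hat z-tv\|\le2s+\theta t/2\le\theta t$. Lemma 2.1 at $(x_2,\hat z)$ gives
$$r<d(x_2,F^{-1}(z_2'))\le d(z_2',F(x_2))\le\|z_2'-z_2\|<2s,$$
a contradiction.

Lemma 2.2 and (4.5) give $r<(1+4L/\theta)\|x_1-x_2\|$. Since $U$ is a bounded subset of $\mathbb R^n$, for $r\le1$ every $(4s/\theta)$-separated subset of $E(r,s)\cap\ell$ has at most $cr^{-n}$ points. Hence
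$$\mathcal H^\gamma_\infty(E(r,s)\cap\ell)\le c\,r^{-n}s^\gamma.\tag{4.6}$$

Condition (4.3) implies $\sum_j2^{jn}\psi(2^{-j})^\gamma<\infty$, and thus $\psi(2^{-j})=o(2^{-j})$. So for large $j$, inequality (4.6) applies to $E_j:=E(2^{-j-1},\psi(2^{-j}))\cap\ell$, and the contents of these sets are summable. Therefore $\mathcal H^\gamma$-almost every $y\in W\cap\ell$ belongs to only finitely many $E_j$. If $y\notin E_j$, then $\omega(y,\psi(r))\le r$ for all $r\in[2^{-j-1},2^{-j}]$. This proves (4.4).

For the last statement, take $\psi(r)=r^{1/\alpha}$. □

For $Y=\mathbb R^m$ and $\gamma=1$, Fubini's theorem now gives the second row of the table in Section 1.

## 5 Sharpness of the exponents

Let $\mu:[0,\infty)\to[0,\infty)$ be nondecreasing. We say that *the $\mu$-error bound fails* at $(x,y)\in\operatorname{gph}F$ if there are $x_j\to x$ with
$$d(y,F(x_j))\to0\qquad\text{and}\qquad d(x_j,F^{-1}(y))>j\,\mu\big(d(y,F(x_j))\big).$$
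In that case the power in (1.3) cannot be replaced by $\mu$ on any neighborhood of $x$, even for $z=y$.

**Theorem 5.1** *Let $m,k\ge1$ and $\gamma\in(0,1]$, and suppose that $\mu(s)=o(s^{\gamma/(k+1)})$ as $s\downarrow0$. There exist a set $Z\subset\mathbb R$ and*

*(i) a Lipschitz mapping $f:\mathbb R^{m+k}\to\mathbb R^m$,*

*(ii) a multifunction $F:\mathbb R^k\rightrightarrows\mathbb R^m$ with closed graph, and with convex values if $k\ge2$,*

*with the following properties.*

- *$\mathcal H^\gamma(Z\cap I)>0$ for every nonempty open interval $I$, and $Z=\mathbb R$ if $\gamma=1$.*
- *Both mappings are metrically regular at $(0,0)$ relative to $C=\mathbb R_+e_m$.*
- *For each mapping and every $y\in\mathbb R^{m-1}\times Z$, the $\mu$-error bound fails at a point $(x,y)$ of the graph with $\|x\|\le\|y\|$.*

*Proof.* It suffices to treat $m=1$. Indeed, $C(1/2)\subset\{y:y_m\ge0\}$, so the scalar examples $f,F$ give the general ones as $(w,x)\mapsto(w,f(x))$, with $w\in\mathbb R^{m-1}$, and $x\mapsto\mathbb R^{m-1}\times F(x)$.

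*The sites and the set $Z$.* For $i\ge1$, divide the cube $[4^{-i},2\cdot4^{-i}]^k$ into $\nu_i^k$ equal cubes of side $10r_i:=4^{-i}/\nu_i$. Index their centers $p_{i,l}$ by the integers $l$ modulo $\nu_i^k$. Put
$$\sigma_i:=\frac{10r_i}{\nu_i^k}=4^{ik}(10r_i)^{k+1},\qquad s_i:=\sigma_i^{1/\gamma}.$$
The ratio $s_i^{\gamma/(k+1)}/r_i$ does not depend on $\nu_i$. We can therefore take $\nu_i\ge10$ so large that
$$s_i\le r_i,\qquad\mu(s_i)\le r_i/i.\tag{5.1}$$

The *sites of generation $i$* are the pairs $(p,b)=(p_{i,l},\,l\sigma_i)$, $l\in\mathbb Z$. When discussing such a site, we write $r=r_i$. The balls $\mathbb B(p,5r)$ around distinct centers are disjoint, miss the origin, and accumulate only at the origin. The levels $b$ attached to one center form an arithmetic progression with difference $10r$.

Let $Z$ be the set of $y\in\mathbb R$ such that, for infinitely many $i$, some site of generation $i$ satisfies
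$$0<b-y\le s_i.\tag{5.2}$$
If $\gamma=1$, then $s_i=\sigma_i$ and $Z=\mathbb R$.

For $\gamma<1$ we use the mass transference principle of Beresnevich and Velani [6]. It states that if $t_j\to0$ and the upper limit of the intervals $[a_j-t_j^\gamma,a_j+t_j^\gamma]$ has full Lebesgue measure, then the upper limit of the intervals $[a_j-t_j,a_j+t_j]$ has infinite $\mathcal H^\gamma$-measure in every nonempty open interval. Apply it to the intervals $[b-s_i,b]$ with $b\in\sigma_i\mathbb Z\cap[-i,i]$. The hypothesis holds because $(s_i/2)^\gamma\ge\sigma_i/2$. Apart from countably many points, the upper limit of these intervals is contained in $Z$.

*(i)* For each site and each $(u,t)\in\mathbb R^k\times\mathbb R$, put $R_{p,b}(u,t):=\|u-p\|+|t-b-2r|$. Define
$$f(u,t):=\min\Big\{t,\ \inf_{(p,b)}\big(b+3R_{p,b}(u,t)\big)\Big\}.$$
Call $\{R_{p,b}\le r\}$ the *pit* of the site. Outside it, $b+3R_{p,b}>b+2r+R_{p,b}\ge t$. The pits are compact and disjoint. They miss the axis $\{u=0\}$ and form a locally finite family away from it. Thus $f=t$ outside the pits, and $f=\min\{t,b+3R_{p,b}\}$ in a neighborhood of each pit. As a finite-valued infimum of uniformly Lipschitz functions, $f$ is Lipschitz.

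Every point $x$ has arbitrarily close points $x'\ne x$ with
$$f(x')-f(x)\ge\|x'-x\|/\sqrt5.\tag{5.3}$$
Outside the pits, move in the direction $(0,1)$. In a pit, move in the direction $(2e,1)$, where $e$ is a unit vector with $u-p=\|u-p\|e$. Along this direction both $t$ and $R_{p,b}$ increase at rate at least $1$.

Given $x_0$ and $y\ge f(x_0)$, let $x$ maximize $f-\frac13\|\cdot-x_0\|$ on the closed set $\{f\le y\}$. By (5.3), $f(x)=y$. Comparing the values at $x$ and $x_0$ gives
$$d(x_0,f^{-1}(y))\le3\,(y-f(x_0)).$$
Hence $f$ is metrically regular relative to $\mathbb R_+$.

At the center $x=(p,b+2r)$ of a pit we have $f(x)=b$. Moreover, $f\ge b$ on the pit, which contains $\mathbb B(x,r/2)$. Under (5.2), therefore,
$$|f(x)-y|\le s_i,\qquad d(x,f^{-1}(y))\ge r_i/2.$$
For $y\in Z$ these centers converge to $(0,y)\in f^{-1}(y)$. By (5.1), the $\mu$-error bound fails there.

*(ii)* For each site choose $a_{p,b}\in\mathbb R^k$ with $r<\|a_{p,b}\|<2r$. For fixed $p$, make $\|a_{p,b}\|$ strictly increasing in $b$ and, if $k\ge2$, make the directions of these vectors distinct. Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[3,\infty)$, and be affine in between. Define the $1$-Lipschitz paths
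$$x_{p,b}(t):=p+\chi\big((t-b)/r\big)\,a_{p,b},\qquad t\ge b.$$
Each path appears at time $b$, waits for a time $r$, and then moves to $p$.

Let $P$ consist of the origin and all the centers. Let $\operatorname{gph}F$ be the union of $P\times\mathbb R$ and the arcs $\{(x_{p,b}(t),t):b\le t\le b+3r\}$. This set is closed, since the lines and arcs form a locally finite family away from $\{0\}\times\mathbb R$. If $k\ge2$, a point outside $P$ lies on at most one path. Every value of $F$ is then an interval, a point or the empty set.

To prove regularity relative to $\mathbb R_+$, let $y\in F(x)+\mathbb R_+$ and let $t\in F(x)$ be arbitrary. It suffices to show that $d(x,F^{-1}(y))\le2|t-y|$. This is trivial for $x\in P$. Otherwise $x=x_{p,b}(t)$ for some site, and there are three cases.

- If $y\ge b$, use the point $x_{p,b}(y)\in F^{-1}(y)$.
- If $y<b$ and $t\ge b+r$, use $p\in F^{-1}(y)$, for which $\|x-p\|<2r\le2(t-y)$.
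- If $y<b$ and $t<b+r$, then $x=p+a_{p,b}$. The earlier paths with center $p$ stay closer to $p$ than $x$, so $F(x)\subset[b,\infty)$. This contradicts $y\in F(x)+\mathbb R_+$.

Finally, under (5.2) all earlier paths with center $p$ have reached $p$ by time $y$. Hence $F^{-1}(y)\cap\mathbb B(p,5r)=\{p\}$. The point $x=p+a_{p,b}$ then satisfies $d(y,F(x))\le s_i$ and $d(x,F^{-1}(y))\ge r_i$. By (5.1), the $\mu$-error bound fails at $(0,y)$ for every $y\in Z$. □

*Remark 5.1* The set $\mathbb R^{m-1}\times Z$ has positive $\mathcal H^{m-1+\gamma}$-measure in every ball. Indeed, almost all vertical sections of an $\mathcal H^{m-1+\gamma}$-null set are $\mathcal H^\gamma$-null [18, Theorem 7.7]. So for every $\gamma$, the modulus $s^{\gamma/q}$ cannot be replaced by any prescribed modulus of smaller order in Corollary 3.1(i), nor in Corollary 3.1(ii) when $n>m$.

The next result shows that Theorem 4.2 becomes false if Definition 1.1 is weakened to linear openness along the cone.

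**Proposition 5.1** *With $k,\gamma,\mu,Z$ as in Theorem 5.1, there is a Lipschitz multifunction $F:\mathbb R^k\rightrightarrows\mathbb R$ with closed graph such that*
$$d(x,F^{-1}(t'))\le t'-t\qquad\text{whenever }t\in F(x)\text{ and }t'\ge t,$$
*while the $\mu$-error bound fails at $(0,y)$ for every $y\in Z$.*

*Proof.* Let $\operatorname{gph}F$ be the complement of the union, over all sites, of the open sets
$$T_{p,b}:=\{(x,t):\ b+2\|x-p\|-2r<t<b+\|x-p\|\}.$$
Their closures are disjoint, since $T_{p,b}\subset\mathbb B(p,2r)\times(b-2r,b+2r)$. Consequently
$$d(t,F(x))=\sup_{(p,b)}\max\big\{0,\ \min\{t-b-2\|x-p\|+2r,\ b+\|x-p\|-t\}\big\}.$$
This function is $2$-Lipschitz in $x$, so $F$ is Lipschitz.

Suppose that $t\in F(x)$, $t'>t$ and $(x,t')\in T_{p,b}$. Then $t\le b+2\|x-p\|-2r$. Moving $x$ radially away from $p$ by at most $(t'-t)/2$ brings $(x,t')$ to the lower boundary of $T_{p,b}$, which lies in the graph. This proves the openness estimate.

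Under (5.2), we have $b\in F(p)$ and $\mathbb B(p,r_i/2)\cap F^{-1}(y)=\emptyset$. The last assertion follows from (5.1). □

For $n\ge2$ and $\gamma=1$, the integral condition of Theorem 4.2 is exact, already for one Lipschitz inequality.

**Proposition 5.2** *Let $n\ge2$. There is a Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi(0)=0$ such that $F(x):=[\varphi(x),\infty)$ is metrically regular relative to $\mathbb R_+$ at $(0,0)$ and has the following property. For each $\rho>0$ there is a nonempty open interval $I\subset W$ such that, for every nondecreasing $\psi>0$ with $\int_0^1\psi(r)r^{-n-1}dr=\infty$, condition (4.4) fails at almost every $y\in I$. In particular, $\kappa_{1/n}=\infty$ almost everywhere on $I$.*

*Proof.* Regularity relative to $\mathbb R_+$ is automatic, since $F(x)+\mathbb R_+=F(x)$.

Put $M:=3^n$. Starting from $[-1,1]^n$, construct nested closed cubes $Q_w$, $w\in\{0,\dots,M-1\}^j$, of side $3^{-j}+6^{-j}$. The cubes of generation $j$ inside a given parent form a centered $3\times\dots\times3$ array with gaps $\frac32\,6^{-j}$. The digit $0$ labels the central cube.

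Let $S$ be the resulting Cantor set. For $a\in S$ with address $(w_i)$, put $\beta(a):=\sum_iw_iM^{-i}$. Define $\beta_w$ in the same way for a finite word $w$. Set
$$\varphi(x):=\inf_{a\in S}\big(\beta(a)+4\|x-a\|\big).$$

We claim that $\varphi\ge\beta_w$ on $Q_w$, with equality at the center $a_w$ of $Q_w$. Let $x\in Q_w$. If $a\in S\cap Q_w$, then $\beta(a)\ge\beta_w$. If the address of $a$ first differs from $w$ at place $i$, then
$$\beta(a)\ge\beta_w-M^{1-i},\qquad4\|x-a\|\ge6^{1-i}\ge M^{1-i},$$
because $M\ge9$. Finally, $a_w\in S$ and $\beta(a_w)=\beta_w$. This proves the claim, and shows that $\varphi(0)=0$.

Put $r_j:=3^{-j}/2$. For a word $w$ of length $j$ with $a_w\in U$, the claim gives
$$\omega(y,s)>r_j\qquad\text{whenever }0<\beta_w-y<s.\tag{5.4}$$

Let $k_j$ be the least positive integer with $M^{-j-k_j}\le\psi(r_j)$. Then $M^{-k_j}\ge M^{-1}\min\{1,M^j\psi(r_j)\}$, so divergence of the integral implies $\sum_jM^{-k_j}=\infty$.

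Let $A_j$ be the set of irrational $y\in(0,1)$ whose $j$th digit in base $M$ differs from $M-1$ and whose next $k_j$ digits equal $M-1$. Its measure is $(1-1/M)M^{-k_j}$. For $j<j'$, the events $A_j$ and $A_{j'}$ are disjoint if $j'\le j+k_j$, and independent otherwise. The Erdős–Rényi form of the Borel–Cantelli lemma [14] states that events with divergent total probability and pairwise nonpositive correlations occur infinitely often almost surely. So almost every $y\in(0,1)$ belongs to infinitely many $A_j$.

Choose $j_0$ such that the central cube of generation $j_0$ lies in $U$ and $I:=(0,M^{-j_0})\subset W$. For $y\in I\cap A_j$ with $j>j_0$, let $w$ consist of the first $j$ digits of $y$, with the last one increased by $1$. Then $a_w\in U$ and
$$0<\beta_w-y<M^{-j-k_j}\le\psi(r_j).$$
By (5.4), $\omega(y,\psi(r_j))>r_j$. Hence (4.4) fails at almost every $y\in I$.

For the last assertion, take $\psi(r)=r^n/\log(1/r)$ for small $r$. Its integral diverges, whereas $\kappa_{1/n}(y)<\infty$ would imply (4.4). □

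*Remark 5.2* The cone hypothesis cannot be dropped from Corollary 3.1(ii). Construct a planar Cantor set $K$ of positive area from the unit square, by repeatedly replacing each square with a $4\times4$ array of disjoint squares, in the same way throughout each generation. Let $y_w$, $w\in\{1,\dots,16\}^j$, be the centers of the squares, and let $w^-$ denote the parent of $w$. Then $\|y_w-y_{w^-}\|\le4^{1-j}$.

In $\mathbb R^3$, choose cubes $Q_w$ of side $4^{-j}$ such that the concentric $1.1$-enlargements of the $16$ children of each cube are disjoint and lie inside it. There is room for $27$. Let $\chi_w:\mathbb R^3\to[0,1]$ be $(20\cdot4^j)$-Lipschitz, equal to $1$ on $Q_w$ and to $0$ outside its enlargement. The series
$$f:=y_\emptyset+\sum_{w\ne\emptyset}(y_w-y_{w^-})\chi_w$$
converges uniformly. The derivatives of its terms are uniformly bounded and supported on essentially disjoint sets, so $f:\mathbb R^3\to\mathbb R^2$ is Lipschitz.

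The range of $f$ is the union of $K$ and countably many segments, and therefore has empty interior. If $\bar x$ lies in cubes of all generations and $\bar y=f(\bar x)$, then $f(U)\cap W$ has positive area for every $\rho>0$. At each of its points $y$ we have $\omega(y,s)=\infty$ for all $s>0$.
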